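# Any Search Can Be Made Private for the Protected

Claude

*Autonomous unpublished manuscript*

## Abstract

Protected differential privacy, introduced by Kearns, Roth, Wu and Yaroslavtsev, lets an agency search a social network for targets through costly investigations while hiding the contacts of everyone else. They achieved it for one family of search heuristics and assessed utility by experiment. We achieve it for every search algorithm, with a worst-case utility guarantee.

Take any deterministic algorithm that makes $B$ investigations and can reach at most $k$ connected groups of targets in an $n$-person network. We construct an $\varepsilon$-private algorithm that finds everything the original finds on some network in which only $O(k\log(2k)\log n/\varepsilon)$ protected people have changed their contacts. It makes $O(kB)$ investigations, plus a term independent of $B$. No sensitivity or monotonicity assumption is needed. As a consequence, private search is equivalent to search that tolerates rewired contacts, up to a factor $O(k\log(2k))$ in the number of people rewired.

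The number of rewired people is optimal up to the factor $\log(2k)$, even under approximate privacy. Linear dependence on $k$ is needed even to find a single target. If investigations are visible, the number rewired must grow linearly with $B$.

## 1 Introduction

A counterterrorism or public health agency can afford to investigate only a small part of the population. It therefore uses contact data to decide where to look. Its successes then reveal something about that data: an arrest may show that an innocent person knew the one arrested.

Kearns, Roth, Wu and Yaroslavtsev [14] gave a formal model of this conflict. It has three ingredients.

1. The agency sees a network whose vertices are either *targeted* or *protected*.
2. It learns the status of a vertex only through a costly, unobserved investigation.
3. What it does with its findings must be differentially private with respect to the edges of each protected vertex. Targets receive no guarantee.

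They showed that privacy is achievable for searches that rank vertices by a low-sensitivity *statistic of proximity*. The privacy cost grows with the number of connected components of targets found. They noted that their family omits other natural algorithms, and they evaluated utility empirically.

For concreteness, consider an agency that ranks suspects with a learned model, retrains it after each discovery, and changes strategy when its budget runs low. One protected person's edges can alter every decision this procedure makes, so there is no useful sensitivity to which noise could be calibrated. Can such a search be made private without investigating nearly everyone?

One obstruction is clear. A discovery that rests on a few protected people cannot be acted on without exposing them. We show that this is the only obstruction, and we determine "a few" up to a factor $\log(2k)$.

We prove the following.

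1. **Every search can be simulated privately** (Theorem 1). The simulation returns what the given algorithm would return after $r=O(k\log(2k)\log n/\varepsilon)$ protected vertices are rewired. Thus it finds every target whose discovery survives all such rewirings. The radius $r$ does not depend on the budget, the degrees, or any sensitivity.
2. **Private search is equivalent to robust search** (Corollary 1), including for randomized algorithms. The two radii differ by a factor $O(k\log(2k))$, and the query overhead is polynomial.
3. **Linear dependence on $k$ is necessary.** The guarantee of Theorem 1 requires $r=\Omega(k\log n/\varepsilon)$ (Theorem 2). There is even a search that finds one fixed target after any $\Omega(k/\varepsilon)$ rewirings, using $k^2$ investigations, while no private search finds it with $\sqrt n$ (Theorem 3). Both bounds hold for $(\varepsilon,\delta)$-privacy. So the $\sqrt k$ rate that [14] obtains by advanced composition does not extend to general algorithms.
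4. **Secrecy of investigations is essential** (Theorem 4). If they are visible, pure privacy requires $r=\Omega(B\log n/\varepsilon)$ even with one target.

These results concern the number of investigations. The simulation may use exponential computation. We do not know whether the factor $\log(2k)$ in the radius, or the factor $k$ in the budget, can be removed.

The link between robustness and privacy goes back to Dwork and Lei [7]. Hopkins et al. [12] and Asi, Ullman and Zakynthinou [3] turn robust estimators into private ones using the inverse sensitivity mechanism [2, 13]. That mechanism scores an output by the distance to the nearest input producing it, and we use the same kind of score. Those reductions evaluate the estimator freely on other inputs. Here each evaluation costs investigations, and even the distance between two networks depends on the unknown statuses. Work on private black-box evaluation [1, 15, 19] does count evaluations, and in that setting their number can be necessarily exponential in the radius [15]. We use $O(k)$ real executions' worth of investigations.

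Our sampler combines adaptive rejection sampling [9], studied under privacy in [4], with the lazy generation of constraints familiar from implicit hitting set problems [5]. Paying only for discoveries is the theme of [14] and of target charging [6], whose individual steps are already assumed private. Cryptographic contact chaining [17] addresses the separate question of what the agency itself sees. We know of no earlier general simulation theorem, or query lower bound for general search algorithms, in the model of [14].

## 2 Preliminaries

An *instance* is a graph $G$ on a public ordered vertex set $V$ of size $n\ge4$, together with a set $T\subseteq V$ of targets. An algorithm sees $G$ and may *query* whether a vertex is in $T$. Its *budget* is the maximum number of queries it makes on any instance. A *search algorithm* outputs a set of vertices that it has queried and found to be targets. Known seed targets may be built into the algorithm.

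A *component* is a connected component of $G[T]$. Let $K$ be the number of components, and let $N[T]$ consist of the targets and their neighbors.

**Definition 1 (Rewiring distance).** $\operatorname{dist}_T(G,H)$ is the least size of a set $U\subseteq V\setminus T$ that contains an endpoint of every edge of $E(G)\triangle E(H)$. It is infinite if there is no such set. Networks at distance at most 1 are *neighbors*.

**Definition 2 (Protected differential privacy [14]).** An algorithm $M$ is $(\varepsilon,\delta)$-*private* if, for every $T$, all neighbors $G,G'$, and every set $\mathcal E$ of outputs,
$$\Pr[M(G,T)\in\mathcal E]\le e^{\varepsilon}\Pr[M(G',T)\in\mathcal E]+\delta .$$
When $\delta=0$ we say $\varepsilon$-*private*.

As in [14], neither the queries nor their number is part of the output. Neighbors have the same graph $G[T]$, and hence the same components.

For any $S\subseteq V$, write $A(H,S)$ for the output of $A$ on $H$ when its queries are answered according to $S$. This hypothetical execution requires no real investigation.

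**Definition 3 (Reach).** A component is *within reach* of a deterministic algorithm $A$ at radius $r$ if $A(H,S)$ queries one of its vertices for some $S\subseteq T$ and some $H$ with $\operatorname{dist}_T(G,H)\le r$.

At most $K$ components are within reach, so a reader may take $k=K$ throughout.

## 3 Algorithmic Framework

It is tempting to score each output by the distance to the nearest network on which $A$ produces it. The difficulty is that an undiscovered target can change this score in either direction. For example, finding it might let $A$ stop early on one of exponentially many nearby networks. Partial knowledge of $T$ therefore gives no usable bound on the score.

We instead maintain a set $S\subseteq T$ that has already been selected privately, and run $A$ hypothetically with $S$ as its target set. Call $S$ *closed* for $H$ if this execution queries no vertex of $T\setminus S$. In that case it is identical to the real execution on $H$. Our algorithm, $\mathsf{PSim}$, grows $S$ until it is closed for a nearby network. It has two parts.

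1. *Sampling new components.* A set $Z$ of further components is scored by the distance to the nearest $H$ on which the hypothetical execution meets no target outside $S\cup Z$. With $S$ fixed, undiscovered targets can only increase this score. Known targets thus give a valid envelope for rejection sampling. Each rejection uncovers a new component, so the exponential mechanism can be sampled exactly with few investigations.

2. *Paying in proportion to progress.* The algorithm tries privacy parameters proportional to $1,2,4,\dots$ and accepts a set at level $2^j$ only if it has at least $2^j$ components. The total privacy cost is then $O(\varepsilon/k)$ per component. If every level fails, a telescoping argument shows that $S$ is closed for a nearby network.

The Technical Appendix gives the algorithm and proves the following.

**Theorem 1.** *Let $A$ be any deterministic algorithm with budget $B$ and outputs in a finite set $Y$. Let $\varepsilon>0$ and $1\le k\le n$, and put*
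$$\ell=\lceil\log_2(k+1)\rceil,\qquad r=\left\lceil\frac{160\,k\ell\ln n+4\ln|Y|}{\varepsilon}\right\rceil .$$
*Then $\mathsf{PSim}$ is $\varepsilon$-private. On every instance with at most $k$ components within reach of $A$ at radius $r$, the following hold.*

1. *With probability at least $1-1/n$, it outputs a pair $(S,y)$ with $S\subseteq T$ such that, for some $H$ with $\operatorname{dist}_T(G,H)\le r$, we have $y=A(H,T)$ and $S$ contains every target queried by $A(H,T)$.*
2. *Its expected number of queries is at most*
$$(3k+1)B+(2k+1+K)(r+1)+|N[T]| .$$

If only the discovered targets matter, take $|Y|=1$. Two features deserve comment.

First, privacy holds on all instances. The bound on reach is used only for utility and cost.

Second, the term $|N[T]|$ pays for exploring components, as in the statistic-first search of [14]. It can be dropped by treating each target as its own component, in which case $k$ and $K$ count individual targets.

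Theorem 1 also tells us which goals can be met privately. A *search task* specifies a class of instances and, for each one, a family of acceptable subsets of $T$ that is closed under adding targets. A search algorithm solves the task *$r$-robustly* if, for each $(G,T)$ in the class and each $H$ within distance $r$, its output on $(H,T)$ is acceptable for $(G,T)$ with probability at least $2/3$.

**Corollary 1.** *Consider a search task whose instances have at most $t$ targets and at most $k$ components. Let $r=\lceil160k\ell\ln n/\varepsilon\rceil$.*

1. *If a randomized algorithm with budget $B$ solves it $r$-robustly, then an $\varepsilon$-private algorithm solves it with probability $1-1/n$ using $O(k(tB+r))+|N[T]|$ expected queries. For deterministic algorithms the factor $t$ is unnecessary.*
2. *Every $\varepsilon$-private algorithm that solves it with probability $1-1/n$ is $\lfloor\ln(n/3)/\varepsilon\rfloor$-robust.*

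For a bounded number of components, the two radii agree up to a constant factor.

## 4 Limits of Private Search

In this section $n$ is sufficiently large and
$$1\le k\le n^{1/10},\qquad n^{-1/10}\le\varepsilon\le1,\qquad \delta\le1/n,\qquad s=\left\lfloor\frac{\ln n}{10\varepsilon}\right\rfloor .$$
Call a search algorithm *frugal* if it makes at most $\sqrt n$ expected queries whenever $T$ consists of at most $k$ isolated vertices. For each algorithm $A$ below, the simulation of Theorem 1 with $|Y|=1$ is frugal with room to spare.

The first bound matches Theorem 1 up to the factor $\ell$.

**Theorem 2.** *There is a deterministic search algorithm $A$ with budget $ks$ for which the following holds. Suppose a frugal $(\varepsilon,\delta)$-private algorithm, on every instance with $k$ isolated targets, outputs with probability at least $1/2$ a superset of $A(H,T)$ for some $H$ within distance $r$. Then $r\ge ks=\Omega(k\log n/\varepsilon)$.*

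In that construction, different rewirings destroy different discoveries. One might hope that a target found after *every* rewiring is cheaper to release, since its identity is already stable. It is not.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds when $k\ge2^{24}\log_2n$. There are a deterministic search algorithm $A$ with budget $k^2$ and a family of instances, each with at most $k$ isolated targets of which one is called the leader, such that:*

1. *$A$ outputs the leader on every network within distance $ck/\varepsilon$ of the instance;*
2. *no frugal $(\varepsilon,\delta)$-private algorithm outputs the leader with probability at least $1/2$ on every instance of the family.*

Thus a factor nearly linear in $k$ between the two parts of Corollary 1 is unavoidable. The last bound shows that Theorem 1 cannot be proved by making the choice of queries private.

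**Theorem 4.** *Let $k=1$ and $1\le B\le n^{1/10}$. There are a deterministic search algorithm with budget $B$ and a family of one-target instances such that the algorithm finds the target on every network within distance $\lfloor B\ln n/(40\varepsilon)\rfloor$. No frugal algorithm whose set of queried vertices is $\varepsilon$-private finds the target with probability at least $2/3$ on every instance of the family.*

With hidden investigations, radius $O(\log n/\varepsilon)$ suffices for these instances, whatever the value of $B$.

# Technical Appendix

## A Model & Preliminaries

We work with a slightly more general object than a deterministic algorithm. A *lead rule* assigns to each network $H$ and each $S\subseteq V$ a set $L(H,S)\subseteq V$ of size at most $B$ and a label $g(H,S)\in Y$. A deterministic algorithm gives a lead rule: $L(H,S)$ is the set queried by $A(H,S)$, and $g(H,S)$ is its output.

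A component is *within reach* of the rule if it meets $L(H,S)$ for some $S\subseteq T$ and some $H$ with $\operatorname{dist}_T(G,H)\le r$. For a union $Z$ of components, $\|Z\|$ denotes the number of components in it.

Our algorithms keep a hidden set $W\subseteq T$ of known targets, initially empty. To *investigate* a set of vertices is to query them and add to $W$ the entire component of each target found. Components are explored as in [14], by querying neighbors of known targets. No vertex needs to be queried twice, so all such exploration costs at most $|N[T]|$ queries in total. The set $W$ is always a union of components.

### A.1 Basic Privacy Tools

**Lemma 1 (Exponential mechanism [16]).** *Let $\mu$ be a probability distribution on a finite set, let $\lambda>0$, and let $\pi(z)\propto\mu(z)e^{-\lambda d(z)}$.*

1. *Changing every value of $d$ by at most 1 changes every $\pi(z)$ by a factor of at most $e^{2\lambda}$.*
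2. *For any $z^*$ with $\mu(z^*)>0$, a sample $z\sim\pi$ satisfies*
$$d(z)\le d(z^*)+\frac{\ln(1/\mu(z^*))+u}{\lambda}$$
*with probability at least $1-e^{-u}$.*

*Proof.* In (1), the numerator and the normalizer each change by a factor of at most $e^\lambda$. In (2), the outcomes violating the inequality have total weight at most $e^{-u}\mu(z^*)e^{-\lambda d(z^*)}$, and the normalizer is at least $\mu(z^*)e^{-\lambda d(z^*)}$. ∎

**Lemma 2 (Group privacy).** *If $M$ is $(\varepsilon,\delta)$-private and $\operatorname{dist}_T(G,H)\le u$, then*
$$\Pr[M(G,T)\in\mathcal E]\le e^{u\varepsilon}\big(\Pr[M(H,T)\in\mathcal E]+u\delta\big).$$

*Proof.* Rewire one vertex at a time and apply Definition 2 at each step. ∎

## B Rewiring Scores

Fix $G$, a radius $r$, a union $S$ of components, and a map $\gamma$ from networks to a finite label set.

A *scenario* is a pair $(H,U)$ such that $U\subseteq V$, $|U|\le r$, and every edge of $E(G)\triangle E(H)$ has an endpoint in $U$. It *supports* $(Z,y)$ *relative to* $W$ if
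$$U\cap W=\emptyset,\qquad L(H,S)\cap W\subseteq S\cup Z,\qquad\gamma(H)=y .$$
Let $d_W(Z,y)$ be the least $|U|$ among such scenarios, or $r+1$ if there are none. The algorithm can compute $d_W$ without queries. The score we want is $d_T$.

**Lemma 3.**

1. *If $W\subseteq W'$, then $d_W\le d_{W'}$.*
2. *$d_W(Z,y)=d_W(Z\cap W,y)$.*
3. *Let $W\subseteq T$, and let $(H,U)$ attain $d_W(Z,y)$. If $U\cup L(H,S)$ contains no target outside $W$, then $d_T(Z,y)=d_W(Z,y)$.*
4. *Replacing $G$ by a neighbor changes $d_T(Z,y)$ by at most 1.*

*Proof.* Enlarging $W$ only strengthens the conditions for support, which gives (1). Those conditions involve $Z$ only through $Z\cap W$, which gives (2).

Under the hypothesis of (3), the scenario supports $(Z,y)$ relative to $T$. Hence $d_T\le d_W$, and (1) gives equality.

For (4), let $G'$ be obtained from $G$ by rewiring $v\notin T$. If the score on $G$ is at least $r$, the score on $G'$ exceeds it by at most 1, because no score exceeds $r+1$. Otherwise let $(H,U)$ attain the score on $G$. Then $(H,U\cup\{v\})$ is a supporting scenario for $G'$. The reverse inequality is symmetric. ∎

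## C Private Simulation Algorithms

### C.1 Exact Sampling with Few Investigations

For $0\le p<1$, let $\mu_p$ be the distribution on unions of components of $T\setminus S$ that includes each component independently with probability $p$. We wish to sample from
$$\pi(Z,y)\ \propto\ \mu_p(Z)\,e^{-\lambda d_T(Z,y)} .\tag{1}$$
The algorithm knows neither the score nor the support of this distribution. It knows only a set $W$ with $S\subseteq W\subseteq T$.

**Algorithm 1: $\mathsf{Sample}(S,\lambda,p,\gamma)$.** Repeat the following *trial* until it returns.

1. Set $W_0=W$. Draw a union $Z_0$ of components of $W_0\setminus S$ and a label $y$, with probability proportional to
$$p^{\|Z_0\|}(1-p)^{\|W_0\setminus S\|-\|Z_0\|}\,e^{-\lambda d_{W_0}(Z_0,y)} .$$
2. Mark each vertex outside $W_0$ independently with probability $p$, and investigate the marked vertices. Let $Z$ be the union of $Z_0$ and all components whose least vertex is marked.
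3. Draw $\theta$ from the exponential distribution of rate $\lambda$. Set $a=d_{W_0}(Z_0,y)+\theta$.
4. While $d_W(Z,y)\le a$:
   - (a) If $d_W(Z,y)=r+1$, return $(Z,y)$.
   - (b) Choose a scenario $(H,U)$ attaining $d_W(Z,y)$. Investigate $U$. If $U$ contains no target, investigate $L(H,S)$.
   - (c) If $W$ did not grow in step (b), return $(Z,y)$.

The set $W$ persists between trials and between calls.

**Lemma 4.** *Conditioned on any history before the call, $\mathsf{Sample}$ returns a pair distributed exactly as (1). Every trial that does not return enlarges $W$.*

*Proof.* Each pass through step 4 either returns or enlarges $W$, so each trial ends. If $W$ does not grow during a trial, then $Z=Z_0$, the loop is entered, and its first pass returns. This proves the second claim and shows that the call terminates.

Next, a trial returns if and only if $d_T(Z,y)\le a$. If it leaves the loop without returning, then $d_T\ge d_W>a$. If it returns in (a), then $d_T=d_W=r+1\le a$. If it returns in (c), then $d_T=d_W\le a$ by Lemma 3(3).

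Condition on the entire history before a trial. Step 2 includes each component outside $W_0$ independently with probability $p$. By Lemma 3(2), steps 1 and 2 therefore propose $(Z,y)$ with probability
$$\mu_p(Z)\,e^{-\lambda d_{W_0}(Z,y)}/C,$$
where $C$ depends only on that history. Since $d_T\ge d_{W_0}$, the proposal is accepted with probability
$$\Pr\big[\theta\ge d_T(Z,y)-d_{W_0}(Z,y)\big]=e^{-\lambda(d_T(Z,y)-d_{W_0}(Z,y))} .$$
So the trial returns $(Z,y)$ with probability $\mu_p(Z)e^{-\lambda d_T(Z,y)}/C$.

Summing over trials and their histories, the probability that the call returns $(Z,y)$ is $\mu_p(Z)e^{-\lambda d_T(Z,y)}$ times a factor independent of $(Z,y)$. The call always terminates, so its distribution is (1). ∎

The set $W$ may depend on the private data in an arbitrary way. By Lemma 4, it affects the cost of a call but not the distribution of its output.

### C.2 The Full Algorithm

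When $\gamma$ has a single possible label, we omit both $\gamma$ and $y$. Let $\ell$ and $r$ be as in Theorem 1.

**Algorithm 2: $\mathsf{PSim}$.** Set $\eta=\varepsilon/(16k)$, $p=n^{-4}$ and $S=W=\emptyset$.

1. Begin a *round*. For $j=0,1,\dots,\ell-1$:
   - (a) Let $Z\leftarrow\mathsf{Sample}(S,2^j\eta,p)$.
   - (b) If $\|Z\|\ge2^j$, set $S\leftarrow S\cup Z$. Then halt with output $\bot$ if $\|S\|>k$, and otherwise begin a new round.
2. Once a round passes all $\ell$ levels without changing $S$, let
$$(\emptyset,y)\leftarrow\mathsf{Sample}\big(S,\varepsilon/4,0,g(\cdot,S)\big)$$
and output $(S,y)$.

**Lemma 5 (Privacy).** *$\mathsf{PSim}$ makes at most $2k+1$ calls to $\mathsf{Sample}$ and is $\varepsilon$-private.*

*Proof.* Let $j_1,\dots,j_m$ be the last levels used in the successive rounds. Each round $i<m$ adds at least $2^{j_i}$ components and leaves $\|S\|\le k$. Also $2^{j_m}\le2^{\ell-1}\le k$. Hence
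$$\sum_{i=1}^m2^{j_i}\le2k .$$
Round $i$ makes $j_i+1\le2^{j_i}$ calls, which gives the bound on the number of calls.

The parameters $\lambda$ used in round $i$ sum to less than $2\eta\,2^{j_i}$. So on every execution, the parameters of all calls sum to at most $4k\eta+\varepsilon/4=\varepsilon/2$.

Fix $T$ and neighbors $G,G'$. They have the same components. The *transcript*, meaning the sequence of values returned by $\mathsf{Sample}$, therefore determines the arguments of each call and the final output in the same way on both networks.

By Lemma 4, the probability of a transcript is a product of probabilities of the form (1). By Lemmas 3(4) and 1(1), the factor for a call with parameter $\lambda$ changes by at most $e^{2\lambda}$ between $G$ and $G'$. The product changes by at most $e^\varepsilon$. ∎

**Lemma 6 (Utility).** *Suppose at most $k$ components are within reach. With probability at least $1-1/n$, $\mathsf{PSim}$ outputs $(S,y)$ such that some $H$ with $\operatorname{dist}_T(G,H)\le r$ satisfies $L(H,S)\cap T\subseteq S$ and $g(H,S)=y$.*

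*Proof.* We identify two unlikely events for each call and then analyze an execution in which none occurs.

A scenario that supports anything relative to $T$ has $\operatorname{dist}_T(G,H)\le r$. So $d_T(Z)$ does not depend on whether $Z$ contains a given component that is out of reach. Under (1), each such component is therefore selected with probability $p$. A call in step 1 selects at least one of them with probability at most $np=n^{-3}$. If this never happens, then $\|S\|\le k$ throughout and the algorithm reaches step 2.

For the current set $S$, define
$$D_j=\min\{d_T(Z):\|Z\|<2^j\},\qquad0\le j\le\ell,$$
where $Z$ ranges over unions of components of $T\setminus S$. Then $D_0=d_T(\emptyset)$. Also $D_\ell=0$: the scenario $(G,\emptyset)$ supports the union of the reachable components outside $S$, and there are at most $k<2^\ell$ of these.

Consider a call at level $j$, and let $Z^*$ attain $D_{j+1}$. Since $(1-p)^n\ge1/2$,
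$$\ln\big(1/\mu_p(Z^*)\big)\le4(2^{j+1}-1)\ln n+\ln2 .$$
Apply Lemma 1(2) with $u=4\ln n$. Except with probability $n^{-4}$, the returned set satisfies
$$d_T(Z)\le D_{j+1}+\frac{8\cdot2^j\ln n+\ln2}{2^j\eta}\le D_{j+1}+\frac{9\ln n}{\eta}.\tag{2}$$

For the call in step 2, apply the same lemma with the uniform distribution on $Y$. We have $\min_yd_T(\emptyset,y)=D_0$. So except with probability $n^{-4}$,
$$d_T(\emptyset,y)\le D_0+\frac{4(\ln|Y|+4\ln n)}{\varepsilon}.\tag{3}$$

There are at most $2k+1\le3n$ calls. All these events together fail with probability at most $3n(n^{-3}+n^{-4})\le1/n$. Assume that none fails.

During the last round $S$ is fixed, and the set returned at level $j$ has fewer than $2^j$ components. Its score is therefore at least $D_j$. By (2),
$$D_j\le D_{j+1}+9\ln n/\eta\qquad(0\le j<\ell).$$
Summing over $j$ gives $D_0\le9\ell\ln n/\eta=144k\ell\ln n/\varepsilon$. By (3), $d_T(\emptyset,y)\le r$. Hence some scenario supports $(\emptyset,y)$ relative to $T$, and its network is the required $H$. ∎

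**Lemma 7 (Cost).** *If at most $k$ components are within reach, the expected number of queries is at most $(3k+1)B+(2k+1+K)(r+1)+|N[T]|$.*

*Proof.* The set $W$ can grow at most $K$ times in the whole execution.

Each execution of step 4(b) either enlarges $W$ or ends a call. There are thus at most $2k+1+K$ of them, and each spends at most $r$ queries on $U$.

A set $L(H,S)$ is investigated only after $U$ has been found to be protected, so that $\operatorname{dist}_T(G,H)\le r$. That investigation either ends a call or reveals a new component within reach. This happens at most $(2k+1)+k$ times, at a cost of at most $B$ each.

By Lemma 4 there are at most $2k+1+K$ trials. Conditioned on the past, each marks at most $np\le1$ vertices in expectation. Exploring components accounts for the last term. ∎

**Proof of Theorem 1.** Apply Lemmas 5–7 to the lead rule of $A$. In the conclusion of Lemma 6, we have $S\subseteq T$ and $L(H,S)\cap T\subseteq S$. So $S$ and $T$ give the same answer to every query made by $A(H,S)$. The executions $A(H,S)$ and $A(H,T)$ are therefore identical. Their output is $y$, and every target they query lies in $S$. ∎

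The proofs use only two facts about components: they form a partition of $T$ shared by neighboring networks, and investigating one member reveals its whole part. The partition into singletons has both properties with no exploration. This justifies the second remark after Theorem 1.

**Proof of Corollary 1.** For deterministic algorithms, part 1 follows from Theorem 1 with $|Y|=1$.

For a randomized algorithm $A$, let $L(H,S)$ be the set of vertices that $A(H,S)$ queries with probability at least $1/(2t)$. Then $|L(H,S)|\le2tB$. Run $\mathsf{PSim}$ on this rule with a single label, and output $S$ (or $\emptyset$ in place of $\bot$). Lemmas 5 and 7 give privacy and cost.

Let $H$ be as in Lemma 6. Each vertex of $T\setminus S$ is queried by $A(H,S)$ with probability less than $1/(2t)$. So with probability at least $1/2$ over the coins of $A$, the executions $A(H,S)$ and $A(H,T)$ coincide, and their output is contained in $S$. With probability at least $2/3$, the output of $A(H,T)$ is acceptable. Some choice of coins has both properties. Thus $S$ contains an acceptable set and is itself acceptable.

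Part 2 is the standard consequence of group privacy [3, 8]. By Lemma 2, at distance $u\le\ln(n/3)/\varepsilon$ the failure probability is at most $e^{u\varepsilon}/n\le1/3$. ∎

## D Lower Bound Constructions

The parameters are those of Section 4. Write $Q=\sqrt n$, and note that $e^{s\varepsilon}\le n^{1/10}$ and $s\le n^{1/10}\ln n$. Vertices not mentioned in a construction are isolated and protected.

### D.1 Registers and Hidden Vertices

A *$b$-bit register* consists of a center and $b$ leaves, all protected. In any network, its *content* is the string recording which leaves are adjacent to the center. Different registers use disjoint vertices.

Overwriting a register takes one rewiring, that of its center. Conversely, networks at distance $u$ differ in the contents of at most $u$ registers, since each changed register contains a rewired vertex.

**Lemma 8.** *Suppose $M$ makes at most $Q$ expected queries on $(G,T)$. Let $X_1,\dots,X_N$ be disjoint vertex sets, and let $i$ be uniform in $[N]$. With probability at least $1-Q/N$, the executions of $M$ on $(G,T)$ and $(G,T\cup X_i)$ with the same coins are identical and query no vertex of $X_i$.*

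*Proof.* The executions agree until a vertex of $X_i$ is queried. The execution on $(G,T)$ is independent of $i$ and meets at most $Q$ of the sets in expectation. ∎

### D.2 Proof of Theorem 2

This is a packing argument in the style of [11]. Let $N$ be the power of two with $n/(4k)<N\le n/(2k)$, and take disjoint blocks $V_1,\dots,V_k$ of $N$ vertices each. For each block create $s$ registers of $\log_2N$ bits, whose contents name vertices of that block. For large $n$, the registers fit in the remaining vertices.

For $x\in V_1\times\dots\times V_k$, let $G_x$ store $x_i$ in every register of block $i$, and let $T_x=\{x_1,\dots,x_k\}$. The algorithm $A$ queries the vertices named by all $ks$ registers and outputs the targets among them.

Suppose $r<ks$. Every network within distance $r$ of $G_x$ has an unchanged register, so $A$ finds a target on it. An algorithm $M$ as in the theorem must then output a target with probability at least $1/2$. For uniform $x$ and $i$,
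$$\Pr[x_i\in M(G_x,T_x)]\ge\frac1{2k}.$$

Let $G_{x,i}$ be $G_x$ with the $s$ registers of block $i$ set to zero. The instance $(G_{x,i},T_x\setminus\{x_i\})$ does not depend on $x_i$. Since $M$ outputs only vertices it has queried, Lemma 8 gives
$$\Pr[x_i\in M(G_{x,i},T_x)]\le Q/N .$$
Lemma 2 now yields
$$\frac1{2k}\le n^{1/10}\left(\frac{4k}{\sqrt n}+\frac sn\right).$$
This is false for large $n$, because $k\le n^{1/10}$. ∎

### D.3 Proof of Theorem 3

The idea is to make the targets act as checksums of the network. A non-private search uses them to undo any small rewiring and then locate the leader. We will add a few targets so that the checksums appear correct from each of two nearby networks, although the leader's position can be computed from only one. The checksums resemble those of [10], and the decoder follows the bit-flipping method of [18].

**The instances.** Let $m=2^b$ be the largest power of two with $(k+4s)m\le n$. Then $m=\Omega(n^{9/10}/\log n)$. Put
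$$I=\mathbb F_2^b\setminus\{0\},\qquad D=b+2,\qquad\rho=\left\lfloor\frac{k}{2^{24}\log_2n}\right\rfloor,\qquad J=2^{22}\rho D .$$
We have $\rho\ge1$, $J\le k/2$ and $J+D+1\le k$. We call the elements of $[J]$ *tests*.

Assign to each $i\in I$ a set $\Gamma(i)$ of $D$ tests, and write $\Gamma(E)=\bigcup_{i\in E}\Gamma(i)$. We require
$$|\Gamma(E)|\ge0.9D|E|\qquad\text{whenever }|E|\le4\rho.\tag{4}$$

Such an assignment exists. Split the tests into $D$ equal groups, and let each $i$ choose one uniformly from each group. For a fixed $E$ of size $e\le4\rho$, each of its $eD$ choices repeats an earlier one with conditional probability at most $2^{-20}$. At least $eD/10$ repetitions occur with probability at most $2^{eD}2^{-2eD}=2^{-eD}$. The union bound gives failure probability at most $\sum_{e\ge1}m^e2^{-eD}=\sum_{e\ge1}4^{-e}<1$.

By (4), when $|E|\le4\rho$, at least $0.8D|E|$ tests belong to $\Gamma(i)$ for exactly one $i\in E$. Call these tests *unique* for $E$.

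For $x\in\{0,1\}^I$, define the following sums in $\mathbb F_2^b$:
$$h_0(x)=\sum_{i:\,x_i=1}i,\qquad h_j(x)=\sum_{i:\,x_i=1,\ j\in\Gamma(i)}i\quad(j\in[J]).$$
Create an isolated vertex $(j,a)$ for each $0\le j\le J$ and $a\in\mathbb F_2^b$. For each $i\in I$, create $2s-1$ one-bit registers. This uses at most $(k+4s)m$ vertices.

The network $G_x$ stores $x_i$ in every register of $i$. The targets are
$$T_x=\{(j,h_j(x)):0\le j\le J\},$$
and the leader is $t_x=(0,h_0(x))$.

**The robust algorithm.** The algorithm $A$ forms $y\in\{0,1\}^I$ by taking the majority of the registers for each $i$. Say that test $j$ *fails* if $(j,h_j(y))$ is not a target. First $A$ queries all $J$ tests. While some test fails, it does the following.

1. It calls $i$ a *candidate* if at least $0.8D$ tests of $\Gamma(i)$ fail.
2. It tries flipping $y_i$ for each candidate in turn, querying the $D$ affected tests. It keeps the first flip that lowers the number of failing tests by at least $0.6D$, and gives up if there is none.

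When no test fails, $A$ queries $(0,h_0(y))$ and outputs it if it is a target. In every case it stops after $k^2$ queries.

Run $A$ with targets $T_x$ on a network within distance $\rho s$ of $G_x$. Let $E=\{i:y_i\ne x_i\}$, and let $F$ be the set of failing tests. Changing a majority takes $s$ registers, so initially $|E|\le\rho$.

We always have $F\subseteq\Gamma(E)$. Every test unique for $E$ fails, because its checksum is off by a nonzero $i$. Initially $|F|\le D\rho$, and retained flips only decrease $|F|$.

We claim that $|E|\le1.25\rho$ throughout. If this holds before a retained flip, then afterward $|E|\le1.25\rho+1\le4\rho$. Hence $0.8D|E|\le|F|\le D\rho$, which restores the claim.

If $E\ne\emptyset$, some $i\in E$ has at least $0.8D$ unique tests. It is a candidate, and flipping it repairs at least $0.8D$ tests and breaks at most $0.2D$. So $A$ does not give up, and it reaches $y=x$ after at most $2\rho$ retained flips.

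It remains to bound the number of candidates. Suppose $C$ is a set of $2\rho$ candidates outside $E$. Each has at most $0.2D$ tests outside $\Gamma(E)$. By (4),
$$0.9D(|E|+|C|)\le|\Gamma(E\cup C)|\le D|E|+0.2D|C| .$$
This gives $7|C|\le|E|$, a contradiction. So each step has fewer than $4\rho$ candidates.

In total $A$ makes at most $J+8\rho^2D+1\le k^2$ queries and outputs $t_x$. Since $\rho s=\Omega(k/\varepsilon)$, part 1 follows.

**No private algorithm finds the leader.** Suppose $M$ is frugal and $(\varepsilon,\delta)$-private, and outputs $t_x$ on every $(G_x,T_x)$ with probability at least $1/2$. Choose $x$ and $i\in I$ independently and uniformly. Let $x'$ be $x$ with bit $i$ flipped, and define
$$T^*=T_x\cup\{(j,h_j(x)+i):j\in\Gamma(i)\}.$$
For fixed $x$, the added sets are disjoint for different $i$. By Lemma 8,
$$\Pr[t_x\in M(G_x,T^*)]\ge\frac12-\frac Q{m-1}.\tag{5}$$

We have $h_j(x')=h_j(x)+i$ for $j\in\Gamma(i)\cup\{0\}$, and $h_j(x')=h_j(x)$ for all other $j$. So the same target set can be written as
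$$T^*=\big(T_{x'}\setminus\{t_{x'}\}\big)\cup\{(j,h_j(x')+i):j\in\Gamma(i)\cup\{0\}\}.$$
The second set in this union contains $t_x$. For fixed $x'$, these sets are again disjoint for different $i$. Moreover, $x'$ and $i$ are independent and uniform. Applying Lemma 8 to $(G_{x'},T_{x'}\setminus\{t_{x'}\})$ gives
$$\Pr[t_x\in M(G_{x'},T^*)]\le\frac Q{m-1}.\tag{6}$$

The networks $G_x$ and $G_{x'}$ differ in $2s-1$ registers. Combining (5), (6) and Lemma 2,
$$\frac12-\frac Q{m-1}\le n^{1/5}\left(\frac Q{m-1}+\frac{2s}n\right).$$
Since $Q/(m-1)=O(n^{-2/5}\log n)$, the left side tends to $1/2$ and the right side tends to 0. This contradiction proves part 2. ∎

### D.4 Proof of Theorem 4

Put $r=\lfloor B\ln n/(40\varepsilon)\rfloor$. Let $N$ be the power of two with $n/(4B)<N\le n/(2B)$, and take disjoint blocks $V_1,\dots,V_B$ of size $N$. Create $2r+1$ registers of $B\log_2N$ bits. These fit in the remaining vertices for large $n$.

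For $x\in V_1\times\dots\times V_B$, let $G_x$ store the whole tuple $x$ in every register. The instances are $(G_x,\{x_i\})$ for $i\in[B]$. The non-private algorithm takes the bitwise majority of the registers and queries the $B$ vertices it names. It succeeds after any $r$ rewirings.

Suppose $M$ is as in the theorem, and let $R$ be its set of queried vertices. The executions on $(G_x,\{x_i\})$ and $(G_x,\emptyset)$ agree until $x_i$ is queried. So on $(G_x,\emptyset)$, each $x_i$ belongs to $R$ with probability at least $2/3$. It follows that $R$ contains at least $B/3$ of the $x_i$ with probability at least $1/2$. By Markov's inequality, the event
$$\mathcal E_x=\big\{\,|R|\le4Q\text{ and }R\text{ contains at least }B/3\text{ of the }x_i\,\big\}$$
has probability at least $1/4$ on $(G_x,\emptyset)$.

Now let $G_0$ have all registers zero. On $(G_0,\emptyset)$, the set $R$ is independent of $x$. For uniform $x$, the probability of $\mathcal E_x$ is therefore at most
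$$2^B(4Q/N)^{B/3}\le(128\,n^{-2/5})^{B/3}\le n^{-B/10}.$$
The networks $G_x$ and $G_0$ are at distance at most $2r+1$. By Lemma 2,
$$\frac14\le e^{(2r+1)\varepsilon}n^{-B/10}\le e\cdot n^{-B/20},$$
which is false for large $n$. ∎
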